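\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\stm}[2]{\medskip\noindent\textbf{#1} {\itshape #2}\par\medskip}
\newcommand{\hd}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\eop}{\hfill$\square$\par\medskip}
\newcommand{\dd}{\,\mathrm{d}}
\begin{document}

\begin{center}
\textbf{The Limits of Non-mixing: Time-varying Pay in the
Gietzmann--Ostaszewski Model of Voluntary Disclosure}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract.} In the continuous-time model of Gietzmann and
Ostaszewski, a manager with constant pay parameters never mixes
\textit{candid} with \textit{sparing} disclosure. We determine how far this
Non-mixing Theorem extends when the reward parameter varies in time and the
penalty parameter stays constant. There is a critical date, independent of
pay, after which no optimal policy mixes. Conversely, every policy that is
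pure after that date, except permanent sparing, is the unique optimum for
some measurable pay schedule. So non-mixing holds for all schedules exactly
when the news intensity $\lambda$ is at most an explicit constant. A
non-increasing reward never produces mixing, while any $C^2$ reward with
positive derivative does so for large $\lambda$. We find the least drift in
pay that produces mixing, asymptotically as $\lambda\to\infty$ and with its
leading constant; it is exponentially small. Finally, below the critical
intensity, every $C^2$ schedule gives finitely many switches, whereas a
schedule with Lipschitz derivative can force infinitely many.

\medskip
\noindent\textbf{Mathematics Subject Classification:} Primary 91G50;
Secondary 49K15, 49N45, 49N60.

\noindent\textbf{Keywords:} Voluntary disclosure; pay-for-performance; mixed
strategies; singular control; chattering.

\section{Introduction}

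To value a silent firm, investors need to know which disclosure rule it
follows. Their task is easier if at each moment the rule is of one pure kind,
and if it changes only now and then. Can they count on this when managerial
pay varies over the reporting period?

In the static model of Dye [Dye], management disclose only news above a
threshold. Beyer and Dye [BeyD] add a second period, and with it a motive for
disclosing everything. Gietzmann and Ostaszewski [GieO23] call these
behaviours \textit{sparing} and \textit{candid}, and let management choose
between them in continuous time. Their first main result is that, with
constant pay parameters, it is never optimal to randomize between the two.
They go on to study switching times, and suggest (in their \S4.3) that a
continuously varying schedule can be handled by replacing it with a
piecewise-constant one.

We identify all the policies that can be optimal when the reward varies. The
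reporting period splits at a critical date. Mixing after that date is
impossible under any schedule, and before it any pattern of mixing can be
forced. Rising pay can force mixing and piecewise-constant pay cannot, so the
suggested replacement is not available in general. We also find how small a
change in pay suffices when news is frequent, and how smooth pay must be to
keep the number of switches finite when news is rare.

Subsection 1.1 places these results in the literature and Section 2 states
them. Section 3 derives the main tool, an exact formula for the gain from a
change of policy. Section 4 has examples. The results on mixing are proved in
Section 5 and those on switching in Section 6. Section 7 concludes. Two
estimates are deferred to Appendices A and B, which are followed by a list of
symbols.

\subsection{Related literature on disclosure and control}

The valuation equation used below originates in [GieO16]. The closest earlier
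result is Theorem 1 of [GieO23], which our Theorem 2a contains. That paper
also has an example of double switching under piecewise-constant pay, and our
critical intensity $\eta(\sigma)$ appears in its Lemma 3, as a bound in the
study of double switching. The sequel [GieO24] introduces litigation, with
possibly time-varying liability, and studies policies assumed to switch at
most once.

Several ideas are borrowed from control theory. Integrating by parts in a
scalar problem linear in the control, and the resulting singular curve, go
back to Miele [Mie] and to Spence and Starrett [SpeS]. Excluding interior
controls by a positive second variation is a standard device for bilinear
problems; see Mazari [Maz]. Our Lemma 6 is a second-order test in the spirit
of Agrachev and Gamkrelidze [AgrG], and infinite switching was first
exhibited by Fuller [Ful].

Sussmann showed that every measurable control is time-optimal for
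\textit{some} smooth system. In the other direction, chattering is known to
be absent from planar time-optimal problems that are analytic or generic. See
Boarotto and Sigalotti [BoaS, \S1.1] for both facts. Here the dynamics are
fixed and only one coefficient of the objective is free, and our finiteness
theorem assumes neither analyticity nor genericity. The proofs below do not
depend on any of the cited results.

\section{Model and findings}

We take the control problem from [GieO23, \S\S3.3--3.4]. Time runs from the
last disclosure, $t=0$, to the next mandatory one, $t=1$. Private news
arrives with intensity $\lambda>0$, and $\sigma>0$ is the volatility. With
$\Phi$ the standard normal distribution function, put
\[
h(t)=2\Phi(\sigma(1-t)/2)-1,\qquad g(t)=\int_0^t h(s)\dd s .
\]
A \textit{policy} is a measurable $\pi:[0,1]\to[0,1]$, identified up to null
sets; $\pi_t$ is the probability of sparing behaviour at time $t$. During
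silence, a market that believes in $\pi$ values the firm at $\gamma_t$, where
\[
\gamma_t'=-\lambda h(t)\pi_t\gamma_t,\qquad \gamma_0=1 .
\]
Permanent sparing gives $\gamma_t^1=e^{-\lambda g(t)}$.

While candid, management receive
$\alpha_t\gamma_t-\beta(\gamma_t-\gamma^1_t)$. We keep the penalty $\beta>0$
constant and let the reward $\alpha_t$ vary, subject to the assumption
$0<\alpha_t<\beta$ of [GieO23]. A \textit{schedule} is thus a measurable
function $\kappa=1-\alpha/\beta:[0,1]\to(0,1)$. Note that a rising reward
means a falling $\kappa$. After division by $\beta$, the objective is
\begin{equation}
J=\int_0^1(1-\pi_t)(\gamma_t^1-\kappa_t\gamma_t)\dd t. \tag{obj}
\end{equation}
A policy is \textit{optimal} if it maximizes $J$ over all policies. It
\textit{mixes} on a set if $0<\pi_t<1$ on a subset of positive measure, and
is otherwise \textit{pure} there.

The function $h$ decreases from $h(0)<1$ to $h(1)=0$, and $-h'$ is positive
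and increases to $\sigma/\sqrt{2\pi}$. Hence $\eta_t:=-h'(t)/h(t)^2$
increases strictly to infinity, starting from
\[
\eta(\sigma):=\eta_0=
\frac{\sigma e^{-\sigma^2/8}}{\sqrt{2\pi}\,[2\Phi(\sigma/2)-1]^2}.
\]
Define the \textit{critical date}
\[
t^*=\min\{t\in[0,1):\eta_t\ge\lambda\}.
\]

\stm{Theorem 1 (All optimal policies).}{For any $\lambda,\sigma>0$ and any
policy $\pi$, the following are equivalent:

{\upshape(i)} $\pi$ is optimal for some schedule;

{\upshape(ii)} $\pi$ is the unique optimal policy for some schedule;

{\upshape(iii)} $\pi$ is pure on $[t^*,1]$ and is not identically $1$ on
$[0,1]$.}

\stm{Corollary (Exact range of non-mixing).}{All optimal policies are pure,
for all schedules, if and only if $\lambda\le\eta(\sigma)$.}

\noindent\textbf{Remark.} In [GieO23] non-mixing is related to observed
behaviour just after an announcement. By Theorem 1, the part of the
prediction that survives varying pay concerns the other end of the period.
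Its extent is $1-t^*\sim(\sqrt{2\pi}/(\lambda\sigma))^{1/2}$ as
$\lambda\to\infty$.

The schedules constructed for Theorem 1 may be irregular. The next two
results show that ordinary schedules also produce mixing, and that the
direction in which pay moves matters.

\stm{Theorem 2a (Mixing needs a rising reward).}{If $\kappa$ is
differentiable almost everywhere and $\pi$ is optimal, then $\kappa_t'<0$ for
almost every $t$ with $0<\pi_t<1$. In particular, optimal policies are pure
if $\kappa$ is non-decreasing or piecewise constant.}

\stm{Theorem 2b (A rising reward with frequent news).}{Fix $\sigma$, a
schedule $\kappa\in C^2[0,1]$ with $\kappa'<0$, and $0<\delta<1/2$. For all
large $\lambda$, every optimal policy satisfies, almost everywhere on
$[\delta,1-\delta]$,
\[
0<\pi_t<1\quad\text{and}\quad
1-\pi_t=\frac{-\kappa_t'}{\lambda h(t)\kappa_t}+O(\lambda^{-2}),
\]
with a uniform error term.}

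Next we measure the stability of the Non-mixing Theorem. Call the Lipschitz
constant of $\log\kappa$ the \textit{drift} of a schedule. Fix $\sigma$ and
an initial value $\kappa_0\in(0,1)$. Let $R(\lambda)$ be the infimum of the
drifts of those schedules that start at $\kappa_0$ and have an optimal policy
that mixes.

\stm{Theorem 3 (Least drift that produces mixing).}{As $\lambda\to\infty$,
\[
R(\lambda)\sim\frac{3}{16}\,\rho,\qquad\text{where}\quad
\rho:=\frac{\sqrt{2\pi}\,h(0)^2}{\sigma\kappa_0^2}\,
\lambda e^{-2\lambda g(1)} .
\]
The same holds if every optimal policy is required to mix.}

Finally, on an interval where $\pi$ is pure, call $t$ a \textit{switching
time} if $\pi$ is not almost everywhere constant on any neighbourhood of $t$
in $[0,1]$.

\stm{Theorem 4a (Finite switching).}{If $\kappa\in C^2[0,1]$ and
$\eta_T>\lambda$, then every optimal policy has finitely many switching times
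in $[T,1]$. In particular, if $\lambda<\eta(\sigma)$, it has finitely many in
all.}

\stm{Theorem 4b (Infinite switching).}{For any $\lambda,\sigma>0$ there is a
schedule with Lipschitz derivative whose unique optimal policy is pure and
switches at $4^{-n}$ for every large $n$. If $\lambda<\eta(\sigma)$, there is
also a sequence of polynomial schedules, bounded in $C^2[0,1]$, along which
the number of switches of any optimal policies tends to infinity.}

The infinitely switching policy is neither candid-first nor sparing-first in
the classification of [GieO23], since it has no first regime.

\section{The switching function}

\subsection{The premium as state variable}

From now on we describe a policy by its probability of candour $u=1-\pi$. Put
\[
a=\lambda h,\qquad b=\gamma^1,\qquad x_t=\int_0^t au\dd s,\qquad
\ell=-\log\kappa,\qquad f=1-e^{x-\ell}.
\]
Then $\gamma=be^x$, so $x$ is the logarithmic premium earned by candour. Also
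$b(1)\le\gamma\le1$ and $J(u)=\int_0^1ubf\dd t$. On $[0,1)$ define
\[
w=b/a,\qquad r=-w'/w=h(t)(\lambda-\eta_t).
\]
Thus $w'<0$ on $[0,t^*)$ and $w'>0$ on $(t^*,1)$. Finally, attach to $u$ the
functions
\[
Q_t=\int_t^1u\kappa\gamma\dd s,\qquad
\phi=b-\kappa\gamma-aQ,\qquad \psi=\phi/a=wf-Q .
\]
We call $\phi$ the \textit{switching function}. It is positive exactly when
$\gamma$ lies below the switching curve of [GieO23]. A tilde marks the
corresponding objects for a policy $\tilde u$.

If $\kappa$ is differentiable almost everywhere, then on differentiating
$\psi$ and $\phi$ the terms in $u$ cancel. Almost everywhere,
\begin{align}
\psi'&=w\,[\ell'(1-f)-rf], \tag{$\psi$-eq}\\
\phi'&=-ab+(a\kappa-\kappa')\gamma-a'Q. \tag{$\phi$-eq}
\end{align}

\subsection{Exact increments and the Pontryagin Principle}

Write $E(z)=e^z-1-z$, which is positive for $z\ne0$.

\stm{Lemma 1 (Increment formula).}{For policies $u,\tilde u$ put
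$v=\tilde u-u$ and $z=\tilde x-x$. Then
\[
J(\tilde u)-J(u)=\int_0^1 v\,[\phi e^z-b(e^z-1)]\dd t .
\]
If $v=0$ after some time $T<1$, this reads
\begin{equation}
J(\tilde u)-J(u)=\int_0^T v\phi e^z\dd t+\int_0^Tw'E(z)\dd t-w(T)E(z_T).
\tag{incr}
\end{equation}}

\noindent\textbf{Proof.} We have $\tilde\gamma=\gamma e^z$, $z'=av$, $z_0=0$
and $Q_1=0$. Integration by parts gives
$\int_0^1u\kappa\gamma(e^z-1)=\int_0^1Qave^z$. So
\[
\int_0^1(\tilde u\kappa\tilde\gamma-u\kappa\gamma)\dd t
=\int_0^1ve^z(\kappa\gamma+aQ)\dd t=\int_0^1ve^z(b-\phi)\dd t .
\]
Subtracting this from $\int_0^1vb$ gives the first formula. For the second,
note that $vb(e^z-1)=w\,\frac{\mathrm d}{\mathrm dt}E(z)$ and integrate by
parts.\eop

The last two terms of (incr) do not involve $\kappa$. This is why the
critical date does not depend on pay.

\stm{Lemma 2.}{Every schedule has an optimal policy. Any optimal policy
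satisfies, almost everywhere,
\begin{equation}
u=1\text{ where }\phi>0,\qquad u=0\text{ where }\phi<0. \tag{PMP}
\end{equation}
In particular $f\ge0$ almost everywhere on $\{u>0\}$. If $\kappa$ is
continuous, then $x_t\le\max_{s\le t}\ell_s$ for all $t$.}

\noindent\textbf{Proof.} The policies form a weak$^*$ sequentially compact
subset of $L^\infty$. Along a weak$^*$ convergent sequence $x$ converges
uniformly, so $J$ is continuous and attains its maximum.

For optimal $u$ take $v=\mathbf 1_{\{\phi>0\}}-u$. By Lemma 1,
$J(u+sv)-J(u)=s\int v\phi+O(s^2)$ as $s\downarrow0$. Since $v\phi\ge0$, we
get $v\phi=0$ almost everywhere, which is (PMP). Where $u>0$ it follows that
$bf\ge aQ\ge0$. So $x$ is constant on any interval on which $x>\ell$, which
gives the last claim.\eop

We use (PMP) only as a necessary condition. The middle term of (incr) can be
positive, and then (PMP) need not be sufficient.

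\subsection{The mixing curve}

Where $r>0$ and $\ell'>0$, put
\[
\xi=\ell-\log(1+\ell'/r),\qquad\text{so that}\qquad
\psi'=wr\,(e^{x-\xi}-1).
\]

\stm{Lemma 3.}{Let $u$ be optimal and $0<T<t^*$. Suppose that $\xi_0>0$ and
that, on $[0,T]$, $\ell$ is $C^2$ with $\ell'>0$ and $0<\xi'<a$.

{\upshape(i)} The zeros of $\psi$ in $[0,T]$ form an interval, possibly empty
or a point. Almost everywhere on it, $u=\xi'/a\in(0,1)$.

{\upshape(ii)} If $\psi_t<0$ for some $t\le T$, then $\psi<0$ on $[t,T]$.}

\noindent\textbf{Proof.} On $[0,T]$ the function $\psi$ is $C^1$ and $\psi'$
has the sign of $x-\xi$. By (PMP), $x-\xi$ increases strictly where $\psi>0$
and decreases strictly where $\psi<0$. So in $(0,T)$ the function $\psi$ has
no positive local maximum and no negative local minimum. Its zeros therefore
form an interval. In the interior of that interval $x=\xi$, which gives (i).

If (ii) fails, then $\psi_s=0$ for some $s\in(t,T]$. The minimum of $\psi$ on
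$[0,s]$ is negative, so it is attained at $0$. This is impossible, because
$x_0=0<\xi_0$ gives $\psi_0'<0$.\eop

\section{Examples of mixing behaviour}

\subsection{Example 1 (a fair coin)}

Let $0<\theta\le t^*$. For $t\le\theta$ take
\[
\kappa_t=b(t)^{1/2}-\frac{a(t)}{2b(t)}\int_t^\theta b(s)^{3/2}\dd s ,
\]
and after $\theta$ let $\kappa$ be a constant close enough to $1$. This is
the schedule built in the proof of Theorem 1 for the policy with $\pi=1/2$ on
$[0,\theta]$ and $\pi=1$ afterwards. That policy is its unique optimum.

\hd{Commentary to Example 1.} Figures 2a and 2b of [GieO23] use $\sigma=4$,
for which $\eta(\sigma)\approx0.24$. Their intensities $\lambda\approx0.94$
and $\lambda=9$ give $t^*\approx0.32$ and $t^*\approx0.74$. So at those
parameter values a fair coin can be forced for about a third, and about three
quarters, of the period.

\subsection{Example 2 (a linear bonus)}

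Let $\alpha_t/\beta=(1+t)/3$, so that $\kappa_t=(2-t)/3$. By Theorem 2b, on
any compact subinterval of $(0,1)$ and for large $\lambda$, management are
candid with probability about $1/(\lambda h(t)(2-t))$.

\hd{Commentary to Example 2.} Candour pays only while the premium $x$ is
below $\ell$. A rising reward lifts this ceiling, and management use just
enough candour to follow it. By Theorem 2a, this behaviour is not optimal for
any piecewise-constant schedule.

\section{Proofs}

Here and in Section 6 put $\varepsilon=b(1)/(2+2\lambda)$. For any policy, at
a time where $\kappa_t=\varepsilon$ and $Q_t\le\varepsilon$,
\begin{equation}
\phi_t\ge b(1)-\varepsilon-\lambda\varepsilon=b(1)/2>0. \tag{force}
\end{equation}

\hd{Proof of Theorem 1.} Clearly (ii) implies (i).

Assume (i). The policy $u\equiv0$ has $\phi=b(1-\kappa)>0$, so it violates
(PMP). Suppose that $u$ mixes on $[t^*,1]$. Then $\delta\le u\le1-\delta$ on
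a set $S\subset[t^*,T]$ of positive measure, for some $\delta>0$ and $T<1$.
Choose $v\ne0$ vanishing off $S$, with $|v|\le\delta$ and $\int av=0$. By
(PMP) we have $v\phi=0$. Also $z$ vanishes off $(t^*,T)$, but not
identically. So (incr) gives $J(u+v)-J(u)=\int_{t^*}^Tw'E(z)>0$, a
contradiction. This proves (iii).

Now assume (iii), and put $P=\{u>0\}$. After changing $u$ on a null set, we
may suppose that $u=1$ on $P\cap(t^*,1]$ and that $x>0$ on $P$.

\textit{Construction.} Set $\kappa=\varepsilon$ on $P\cap(t^*,1]$. This
determines $Q$ on $[t^*,1]$, and $0\le Q_{t^*}\le\varepsilon<w(t^*)$.
Continue $Q$ backwards over $[0,t^*]$ by the linear equation $Q'=-au(w-Q)$,
and put
\[
k=e^{-x}(1-Q/w).
\]
Then $(wk)'=e^{-x}w'\le0$ and $k_{t^*}>0$, so $k$ is continuous and positive
on $[0,t^*]$. Hence $Q'\le0$, so $Q\ge0$ and $k\le e^{-x}$. Set $\kappa=k$ on
$P\cap[0,t^*]$. Then $Q'=-u\kappa\gamma$, as the notation requires, and
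$\psi=0$ on $P\cap[0,t^*]$.

On $P$ we now have $\underline\kappa\le\kappa<1$ for some constant
$\underline\kappa>0$. Moreover $f=Q/w>0$ almost everywhere on $P\cap[0,t^*]$,
and $f>0$ on the rest of $P$ by (force). So $0<J(u)\le1$.

Off $P$ set $\kappa=1-\delta\ge\underline\kappa$, with $\delta>0$ to be
chosen. Neither $J(u)$ nor $\underline\kappa$ depends on $\delta$. Let
$\tilde u$ be any optimal policy.

\textit{Step 1: $\tilde u=0$ off $P$, if $\delta$ is small.} Otherwise (PMP)
gives a time $t\notin P$ with $\tilde\phi_t\ge0$. Then
$(1-\delta)e^{\tilde x_t}\le1$ and $a(t)\tilde Q_t\le\delta$. Since $a$
decreases and $\kappa\tilde\gamma\ge\underline\kappa b(1)$,
\[
\tilde x_1\le\tilde x_t+a(t)\int_t^1\tilde u\dd s
\le-\log(1-\delta)+\frac{\delta}{\underline\kappa b(1)} .
\]
With $j=J(u)/2$ we have $J(\tilde u)\le\int_0^1\tilde u\le
j+\tilde x_1/a(1-j)$. For small $\delta$ this is less than $J(u)$, a
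contradiction. Fix such a $\delta$.

\textit{Step 2: $\tilde u=u$ after $t^*$.} By Step 1,
$\tilde Q\le\varepsilon$ on $[t^*,1]$. So (force) and (PMP) give $\tilde u=1$
on $P\cap(t^*,1]$.

\textit{Step 3: $\tilde u=u$ before $t^*$.} The difference $v=\tilde u-u$
vanishes off $P\cap[0,t^*]$, so $v\phi=0$. By (incr),
\[
0\le J(\tilde u)-J(u)\le\int_0^{t^*}w'E(z)\dd t .
\]
As $w'<0$ here, $z=0$ and so $v=0$. This proves (ii).\eop

\noindent\textbf{Remark.} The proof uses only that $h$ is smooth and
decreasing on $[0,1)$, with values in $(0,1)$, and that $\eta_t$ increases
strictly to infinity. So Theorem 1 also holds when $1-t$ is replaced by
$\sqrt{1-t}$ in $h$, as it is in [GieO24], with $\eta_t$ and $t^*$ computed
from that $h$.

\hd{Proof of Theorem 2a.} At almost every time with $0<u_t<1$ we have $t<t^*$
by Theorem 1, $\psi_t=0$ by (PMP), and $Q_t>0$. Almost every such time is
also a non-isolated zero of $\psi$ at which ($\psi$-eq) holds, so that
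$\psi_t'=0$. There
\begin{equation}
\ell'(1-f)=rf=rQ/w>0. \tag{mix}
\end{equation}
Since $f<1$, we get $\ell'>0$, that is, $\kappa'<0$.\eop

\hd{Proof of Theorem 2b.} Put $s=1-2\delta/3$ and $T=1-\delta/3$. On $[0,T]$
we have $r=\lambda h+O(1)$ and $r'=O(\lambda)$. So $\xi=\ell+O(1/\lambda)$ in
$C^1[0,T]$, and Lemma 3 applies for large $\lambda$.

We claim that $\psi\ge0$ on $[0,s]$. If not, then $\psi<0$ and $u=0$ on
$[s,T]$, by Lemma 3(ii). Take $t=1-\delta/2$. Lemma 2 gives
$x_t=x_s\le\ell_s$. It also gives $\kappa\gamma\le b$ where $u>0$, so
$Q_t=Q_T\le b(T)$. Hence
\[
\phi_t\ge b(t)(1-e^{\ell_s-\ell_t})-\lambda b(T).
\]
This is positive for large $\lambda$, because $b(T)/b(t)$ is exponentially
small. The contradiction proves the claim.

Since $x\le\ell_1$, for large $\lambda$ the policy cannot be candid
throughout $[0,\delta]$, nor throughout $[1-\delta,s]$. So $\psi$ has a zero
in each of these intervals. By Lemma 3(i),
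$u=\xi'/a=\ell'/a+O(\lambda^{-2})$ on $[\delta,1-\delta]$.\eop

We turn to Theorem 3. With frequent news and nearly constant pay, management
raise the premium quickly to near its ceiling. They may stop short of the
ceiling, to leave room for candour just before $t=1$, where $w$ is unbounded.
Lemma 4 decides when they do so. Lemma 5 shows that they can mix only if they
do not. Put
\[
L=-\log\kappa_0,\qquad t_0=\lambda^{-1/2},\qquad t_1=1-\lambda^{-1},\qquad
d=(L-x_{t_1})_+ .
\]
For large $\lambda$ we have $2t_0<t^*<t_1$, and $r\ge\lambda h(0)/2$ on
$[0,2t_0]$. In both lemmas $\lambda\to\infty$ along a sequence. For each
$\lambda$ we are given a schedule with $\ell_0=L$ and drift at most $\rho$,
and an optimal policy for it.

\stm{Lemma 4.}{Suppose that $(\ell_1-L)/\rho\to m$. If $m<-3/16$, then
$d/\rho\to0$. If $m>-3/16$, then $\liminf d/\rho>0$.}

\noindent\textbf{Proof.} See Appendix A.\eop

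\stm{Lemma 5.}{If each of the policies mixes, then $d/\rho\to0$.}

\noindent\textbf{Proof.} Choose a time $\theta<t^*$ at which $\psi_\theta=0$
and (mix) holds. Put $D=L-x_\theta$. As $d\le D_+$, we may assume $D>0$ and
must show that $D=o(\rho)$.

If $\theta\le2t_0$, then (mix) gives
$\ell_\theta-x_\theta=\log(1+\ell_\theta'/r_\theta)\le\rho/r_\theta$. So
$D\le2\rho t_0+\rho/r_\theta=o(\rho)$.

Now let $\theta>2t_0$. Since $x\le L+\rho$ and $\lambda g(t_0)\to\infty$, the
policy is not candid throughout $[0,t_0]$. So $\psi_s\le0$ for some
$s\le t_0$. For $t\in[s,\theta]$ we have $w'(t)<0$ and
$1-f_t\le e^{-D+\rho t}\le e^{-D}+2\rho t\le2$. By ($\psi$-eq),
\[
\psi_t'\le2\rho w(t)+w'(t)(1-e^{-D}-2\rho t).
\]
Integrating, and using $\psi_\theta-\psi_s\ge0$, we obtain
\[
(1-e^{-D})(w(s)-w(\theta))\le2\rho\,s\,w(s)+4\rho\int_s^\theta w\dd t .
\]
Here $w(\theta)\le w(2t_0)\le e^{-h(0)\sqrt\lambda/2}w(s)$, and so
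$\int_s^\theta w\le2t_0w(s)+w(2t_0)=o(w(s))$. Therefore
$1-e^{-D}=o(\rho)$.\eop

\hd{Proof of Theorem 3.} \textit{Lower bound.} Let $\zeta<3/16$, and suppose
that for a sequence $\lambda\to\infty$ there are schedules of drift at most
$\zeta\rho$ with optimal policies that mix. Along a subsequence,
$(\ell_1-L)/\rho\to m\ge-\zeta>-3/16$. Lemmas 4 and 5 then contradict each
other.

\textit{Upper bound.} Let $3/16<\zeta\le1$, and take
\[
\ell_t=L+\zeta\rho\,(t_0-|t-t_0|).
\]
The drift is $\zeta\rho$. We show that for large $\lambda$ every optimal
policy mixes.

Lemma 4 applies with $m=-\zeta$ to any choice of optimal policies, and gives
$x_{t_1}\ge L-o(\rho)$. So $x>\ell$, and hence $u=0$, on $[t_1,1]$. Let
$\theta\in(0,t_1]$ be the first time at which $x$ reaches its final value.
There is candour arbitrarily shortly before $\theta$, so
$x_\theta\le\ell_\theta$ by Lemma 2. After $\theta$ we have $u=Q=0$, so (PMP)
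gives $\ell_t\le x_\theta$ for all $t\ge\theta$. It follows that
\[
\theta\ge t_0,\qquad \ell_\theta=x_\theta\ge L-o(\rho),\qquad\psi_\theta=0 .
\]
The middle relation forces $\theta\to0$, so $\theta<t^*$. On $(t_0,\theta)$
we have $f\ge0$, $r>0$ and $\ell'<0$, so $\psi'<0$ by ($\psi$-eq). Hence
$\psi_{t_0}\ge0$.

On $[0,t_0]$ we have $\xi_0\to L$ and
\[
\xi'=\zeta\rho\Big(1+\frac{r'}{r(r+\zeta\rho)}\Big)
=\zeta\rho\,(1+O(1/\lambda))\in(0,a).
\]
So Lemma 3 applies with $T=t_0$, and part (ii) shows that $\psi\ge0$ on
$[0,t_0]$. If the zeros of $\psi$ there formed a null set, we would have
$x_{t_0}=\lambda g(t_0)>L+\rho$, contrary to Lemma 2. So they form a proper
interval, on which the policy mixes by Lemma 3(i).\eop

\noindent\textbf{Remarks.} (1) At this drift the mixing is itself slight: the
probability of candour on the interval just found is of order $\rho/\lambda$.

(2) Lemma 4 covers constant pay, with $m=0$. For large $\lambda$ the
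candid-first single-switch policy of [GieO23, Theorem 2a] has $d=0$, so it is
not a global maximizer of (obj). This is why we do not use the sufficiency
claim in Proposition 1 of that paper.

\section{Multiple and infinite switching}

Let $I=\{t\in[0,1):w'(t)>0\}$. Optimal policies are pure on $I$ by Theorem 1.
We begin with an inequality linking any two switching times.

\stm{Lemma 6.}{Let $\kappa\in C^1[0,1]$, and let $s<t$ be switching times in
$I$ of an optimal policy. Then $\phi_s=\phi_t=0$ and
\[
w(t)-w(s)\le\frac{|\phi_s'|}{a(s)^2}+\frac{|\phi_t'|}{a(t)^2}.
\]}

\noindent\textbf{Proof.} By ($\psi$-eq), $\psi$ is $C^1$ on $[0,1)$. By (PMP)
it vanishes at $s$ and $t$, where therefore $\psi'/a=\phi'/a^2$. Take small
disjoint interval neighbourhoods $N_s,N_t$ of these times in $I$. For either
of them, $N$, put $K_N=\sup_N|\psi'|/a$.

We claim that for $j\in\{0,1\}$ and all small $\delta>0$ there is a set
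$S\subset N\cap\{u=j\}$ with
\[
\int_Sa=\delta,\qquad\int_S|\phi|=\int_Sa|\psi|\le K_N\delta^2/2 .
\]
Indeed, $N\cap\{u=j\}$ has positive measure. If $\psi$ vanishes on a non-null
part of it, choose $S$ there. Otherwise $\psi$ has the strict sign that
forces $u=j$ somewhere in $N$, and hence on a subinterval of $N$ with a zero
of $\psi$ as an endpoint. Choose for $S$ an interval adjoining that endpoint.

Change $u$ from $0$ to $1$ on such a set in $N_s$, and from $1$ to $0$ on
such a set in $N_t$. Then $0\le z\le\delta$, with $z=\delta$ between the
neighbourhoods, and $z=0$ before $N_s$ and after $N_t$. By (incr) and
optimality,
\[
0\ge-e^\delta(K_{N_s}+K_{N_t})\frac{\delta^2}2
+E(\delta)\Big(\inf_{N_t}w-\sup_{N_s}w\Big).
\]
Divide by $\delta^2/2$, let $\delta\to0$, and then shrink the
neighbourhoods.\eop

\hd{Proof of Theorem 4a.} We have $[T,1)\subset I$, and the switching times
in $[T,1]$ form a closed set. Suppose that distinct switching times
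$\theta_n\in[T,1)$ converge to $\theta$. By ($\phi$-eq), $\phi'$ is Lipschitz
on $[0,1]$, and almost everywhere
\[
\phi''=F_0+F_1u,\qquad\text{with }F_0,F_1\text{ continuous on }[0,1].
\]
As $\phi(\theta_n)=0$, we have $\phi(\theta)=\phi'(\theta)=0$ and
$\phi_t'=O(|t-\theta|)$.

By (PMP), $u\phi'=(\phi_+)'$ almost everywhere. So both $\phi'$ and $u\phi'$
have integral zero between $\theta$ and $\theta_n$. Hence
\begin{align*}
\tfrac12\phi'(\theta_n)^2&=\int_\theta^{\theta_n}\phi''\phi'\dd t\\
&=\int_\theta^{\theta_n}\big[F_0-F_0(\theta)+(F_1-F_1(\theta))u\big]\phi'\dd t
=o(|\theta_n-\theta|^2).
\end{align*}

If $\theta<1$, Lemma 6 for the pair $\theta,\theta_n$ gives
$w(\theta_n)-w(\theta)=o(|\theta_n-\theta|)$. This contradicts
$w'(\theta)>0$.

If $\theta=1$, then $a(\theta_n)$ has exact order $1-\theta_n$. Lemma 6 for
the pair $\theta_1,\theta_n$ gives $w(\theta_n)=o(1/(1-\theta_n))$. This
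contradicts $w\ge b(1)/a$.\eop

For Theorem 4b we prescribe a switching function and solve for the schedule.
Put $\omega(t)=t^2\sin(\pi\log_4t)$, with $\omega(0)=0$. This function has a
Lipschitz derivative and changes sign at each $4^{-n}$. Global optimality
will come from an inequality of Hardy type.

\stm{Lemma 7.}{There is a constant $C_0$ such that, for every measurable
$v:[0,1]\to[-1,1]$,
\[
\int_0^1\Big(\int_t^1|v|\dd s\Big)^2\dd t\le C_0\int_0^1|\omega v|\dd t .
\]}

\noindent\textbf{Proof.} See Appendix B.\eop

\hd{Proof of Theorem 4b.} Put $M=\max_{[0,1/2]}|w'|$ and fix
$K>2eM\lambda^2C_0$. Let $\delta$ be a sufficiently small power of $1/16$,
and put $T=2\delta$. Note that $\omega>0$ on $(\delta,T]$.

\textit{Construction.} Let $u=1$ on $\{\omega>0\}\cup[\delta,1]$ and $u=0$
elsewhere. Its valuation equals $\gamma_\delta$ on $[\delta,1]$. Take a
smooth $\chi:[0,1]\to[0,1]$ equal to $0$ on $[0,\delta]$ and to $1$ on
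$[T,1]$. Define
\[
\phi^0_t=b(t)-\varepsilon\gamma_\delta\,[1+(1-t)a(t)],\qquad
\phi=(1-\chi)K\omega+\chi\phi^0 .
\]
As $\phi^0\ge b(1)/2$, for small $\delta$ the function $\phi$ has the sign of
$\omega$ on $[0,T]$, and $|\phi|\ge K|\omega|$ there. Now define $Q$ and
$\kappa$ by
\[
Q'=-u(b-\phi-aQ),\quad Q_1=0,\qquad\kappa=(b-\phi-aQ)/\gamma .
\]
Then $\phi$ is the switching function of $u$ for this $\kappa$.

On $[T,1]$ the solution is $Q_t=\varepsilon\gamma_\delta(1-t)$ and
$\kappa=\varepsilon$. On $[0,T]$ we have $Q=\varepsilon+O(\delta)$ and
$b,\gamma=1+O(\delta)$, so
\[
\kappa=(1-\chi)(1-\varepsilon a(0))+\chi\varepsilon+O(\delta).
\]
Thus $0<\kappa<1$ for small $\delta$. The function $\kappa$ is Lipschitz, so
($\phi$-eq) holds, and it expresses $\kappa'$ as a Lipschitz function.

\textit{Optimality.} Let $\tilde u$ be optimal and $v=\tilde u-u$. By
(force), $v=0$ on $[T,1]$. On $[0,T]$ we have $v\phi\le-K|\omega v|$. Also
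$|z|\le\lambda T\le1$, so $z^2/3\le E(z)\le z^2$. Since
$|z_t|\le|z_T|+\lambda\int_t^T|v|$, Lemma 7 gives
\[
\int_0^Tz^2\dd t\le2Tz_T^2+2\lambda^2C_0\int_0^T|\omega v|\dd t .
\]
Substituting in (incr),
\[
0\le J(\tilde u)-J(u)\le
-\Big(\frac Ke-2M\lambda^2C_0\Big)\int_0^T|\omega v|\dd t
-\Big(\frac{w(T)}3-2MT\Big)z_T^2 .
\]
Both brackets are positive for small $\delta$. So $v=0$, and $u$ is the
unique optimal policy.

\textit{Polynomial schedules.} The Bernstein polynomials of $\kappa$ are
schedules, are bounded in $C^2[0,1]$, and converge uniformly to $\kappa$. The
corresponding objectives converge to $J$ uniformly over policies. So any
optimal policies $u_n$ for them converge weak$^*$ to $u$. If
$\lambda<\eta(\sigma)$, each $u_n$ is pure. For each $N$, the pure policies
with at most $N$ switches form a weak$^*$ compact set that does not contain
$u$. So $u_n$ eventually has more than $N$ switches.\eop

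\section{Conclusions}

With a constant penalty and an unrestricted reward schedule, the model makes
just two predictions: management are candid at some time, and they do not mix
after the critical date. Purity at earlier dates needs an assumption on pay.
A non-increasing reward is enough. Near-constancy is enough, when news is
frequent, only within an exponentially small tolerance. Below the critical
intensity purity is automatic, and $C^2$ pay gives finitely many switches,
though a bound on the $C^2$ norm does not bound their number. We have taken
the schedule as given, and have not asked which schedule shareholders would
choose.

\section{References}
{\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

[AgrG] A. A. Agrachev and R. V. Gamkrelidze: Symplectic geometry for optimal
control. In: Nonlinear Controllability and Optimal Control, Dekker (1990)

[BeyD] A. Beyer and R. A. Dye: Reputation management and the disclosure of
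earnings forecasts. Rev. Account. Stud. 17, 877--912 (2012)

[BoaS] F. Boarotto and M. Sigalotti: Time-optimal trajectories of generic
control-affine systems have at worst iterated Fuller singularities. Ann.
Inst. H. Poincar\'e Anal. Non Lin\'eaire 36, 327--346 (2019)

[Dye] R. A. Dye: Disclosure of nonproprietary information. J. Account. Res.
23, 123--145 (1985)

[Ful] A. T. Fuller: Study of an optimum non-linear control system. J.
Electronics Control 15, 63--71 (1963)

[GieO16] M. B. Gietzmann and A. J. Ostaszewski: The sound of silence:
equilibrium filtering and optimal censoring in financial markets. Adv. in
Appl. Probab. 48A, 119--144 (2016)

[GieO23] M. B. Gietzmann and A. J. Ostaszewski: The kind of silence: managing
a reputation for voluntary disclosure in financial markets. Annals of Finance
(2023). Numbering follows arXiv:2210.11315

[GieO24] M. B. Gietzmann and A. J. Ostaszewski: Damages and materiality:
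effects on voluntary disclosure. arXiv:2410.13878

[Maz] I. Mazari: The bang-bang property in some parabolic bilinear optimal
control problems via two-scale asymptotic expansions. arXiv:2111.04796

[Mie] A. Miele: Extremization of linear integrals by Green's theorem. In:
Optimization Techniques (G. Leitmann, ed.), Academic Press (1962)

[SpeS] M. Spence and D. Starrett: Most rapid approach paths in accumulation
problems. Internat. Econom. Rev. 16, 388--403 (1975)\par}

\section*{Appendix A -- proof of Lemma 4}

Put $A=\kappa_0/a(0)$ and $c=-a'(1)=\lambda\sigma/\sqrt{2\pi}$. The
definition of $\rho$ says that $b(1)/\sqrt c=A\sqrt\rho$. We estimate payoffs
to within $o(A\rho^2)$.

Uniformly on $[t_1,1)$ we have $b\sim b(1)$ and $a(t)\sim c(1-t)$. Also
$w(0)=A/\kappa_0$, $w(t_0)\le w(0)e^{-h(0)\sqrt\lambda/2}$ and
$w(t_1)=O(b(1))$. Since $w$ decreases and then increases,
\[
\bar w:=\max_{[t_0,t_1]}w=o(A/\sqrt\lambda).
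\]

\hd{Step 1: initial candour.} Put $W(t,y)=w(t)(1-e^{y-\ell_t})$. If $\tau(y)$
is the first time at which $x$ reaches $y$, the payoff earned on $[0,t_1]$ is
\[
\int_0^{t_1}W(t,x_t)\dd x_t=\int_0^{x_{t_1}}W(\tau(y),y)\dd y .
\]
For $y\in[0,L]$, uninterrupted candour reaches $y$ at the time
$\tau_0(y)=O(1/\lambda)$ given by $\lambda g(\tau_0)=y$. No policy reaches it
sooner. Uniformly in $y$,
\begin{equation}
W(\tau_0(y),y)=\frac{e^{-y}-\kappa_{\tau_0}}{a(\tau_0)}
=(1+o(1))A\,[e^{L-y}-1+O(\rho/\lambda)]. \tag{A1}
\end{equation}
Let $U(s)=\int_0^{L-s}W(\tau_0(y),y)\dd y$ be the payoff from uninterrupted
candour until $x=L-s$. Integrate (A1), using $\rho s\le\rho^2+s^2$ and
$E(s)\ge s^2/2$. Uniformly in $s\in[0,L]$,
\begin{equation}
U(s)=U(0)-(1+o(1))AE(s)+o(A\rho^2). \tag{A2}
\end{equation}

\hd{Step 2: the payoff before $t_1$.} Put $\delta=2\rho t_0$, and consider a
level $y\le L-\delta$. For $t\le t_0$ we have $\ell_t-y\ge\rho t_0$, so
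almost everywhere
\[
\partial_tW=we^{y-\ell}\,[\ell'-r(e^{\ell-y}-1)]
\le we^{y-\ell}\rho\,(1-rt_0)\le0 .
\]
For $t\in[t_0,t_1]$ we have, using (A1) in the last step,
\[
W(t,y)\le\bar w\,(L-y+\rho)\le\bar w\,(1+\sqrt\lambda)(L-y)
\le\tfrac12A(L-y)\le W(\tau_0(y),y).
\]
In both cases $W(\tau(y),y)\le W(\tau_0(y),y)$, provided $\tau(y)\le t_1$.

For a level $y>L-\delta$ and any $t\le t_1$,
\[
W(t,y)\le w(0)(L+\rho t_0-y)_++\bar w\,(L+\rho-y)_+ .
\]
These levels contribute at most $o(A\rho^2)$ in all. So the payoff before
$t_1$ is at most $U(\max\{d,\delta\})+o(A\rho^2)$. By (A2), it is at most
\begin{equation}
U(0)-(1-o(1))Ad^2/2+o(A\rho^2). \tag{A3}
\end{equation}

\hd{Step 3: the payoff after $t_1$.} Put
\[
D=(d+\ell_1-L+\rho/\lambda)_+,\qquad n_t=\int_{t_1}^tu\dd s,\qquad N=n_1 .
\]
Choose $c'\sim c$ with $a(t)\ge c'(1-t)$ on $[t_1,1]$. As $1-t\ge N-n_t$, we
get $x_t-x_{t_1}\ge c'(Nn_t-n_t^2/2)$. So by Lemma 2, almost everywhere on
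$\{u>0\}\cap[t_1,1]$,
\[
0\le f_t\le\ell_t-x_t\le D-c'(Nn_t-n_t^2/2).
\]
Integrate against $\mathrm dn_t$ and maximize over $N$. The payoff after
$t_1$ is at most
\begin{equation}
b(t_1)\Big(DN-\frac{c'N^3}3\Big)\le\frac{2b(t_1)}{3\sqrt{c'}}D^{3/2}
=(1+o(1))\tfrac23A\sqrt\rho\,D^{3/2}. \tag{A4}
\end{equation}

\hd{Step 4: the limiting problem.} For $q\ge0$ put
\[
F(q)=-\tfrac12q^2+\tfrac23(q+m)_+^{3/2}.
\]
Fix $q$, and now let $N=\sqrt{(q+m)_+\rho/c}$, which is less than $1/\lambda$
for large $\lambda$. Consider the policy that is candid until $x=L-q\rho$,
sparing until time $1-N$, and candid afterwards. At time $1-N+n$, with
$0\le n\le N$, it has
\[
f=(q+m)\rho-c(Nn-n^2/2)+o(\rho).
\]
With (A2), this shows that its payoff is $U(0)+A\rho^2(F(q)+o(1))$. The
optimal policy earns at least as much. So, with $p=d/\rho$, (A3) and (A4)
give
\[
F(q)\le-(1-o(1))\tfrac12p^2+(1+o(1))\tfrac23(p+m+o(1))_+^{3/2}+o(1).
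\]
Hence $p$ is bounded, and each of its limit points maximizes $F$ on
$[0,\infty)$.

For $y\ge0$, the inequality of arithmetic and geometric means, applied to
$y/3,\,y/3,\,y/3,\,3/16$, gives
\[
\tfrac12(y+3/16)^2\ge\tfrac23y^{3/2},\qquad\text{with equality at }y=9/16 .
\]
So if $m<-3/16$, then $F(q)<0=F(0)$ for every $q>0$, and $p\to0$. On the
other hand, $F(3/4)-F(0)$ vanishes at $m=-3/16$ and increases strictly with
$m$ from there on. So if $m>-3/16$, then $0$ does not maximize $F$, and
$\liminf p>0$.\eop

\section*{Appendix B -- proof of Lemma 7}

For $n\ge0$ put $I_n=[4^{-n-1},4^{-n}]$ and $m_n=\int_{I_n}|v|$. On $I_0$ the
function $\omega$ vanishes only at the endpoints, and these zeros are simple.
Also $|\omega(t/4)|=|\omega(t)|/16$. So there is $c_0>0$ with
$|\omega(t)|\ge c_04^{-n}\operatorname{dist}(t,\partial I_n)$ on every $I_n$.
Since $|v|\le1$, the integral of $|v|$ against this distance is least when
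the mass $m_n$ is placed equally at the two ends. Hence
\[
\int_{I_n}|\omega v|\dd t\ge c_04^{-n}m_n^2/4 .
\]
By the Cauchy--Schwarz inequality, the left-hand side in Lemma 7 is at most
\[
\sum_n4^{-n}\Big(\sum_{k\le n}m_k\Big)^2
\le\sum_n4^{-n}2^{n+1}\sum_{k\le n}2^{-k}m_k^2=4\sum_k4^{-k}m_k^2 .
\]
So $C_0=16/c_0$ suffices.\eop

\hd{Symbols list:}

$\pi$, $u=1-\pi$: probabilities of sparing and of candid behaviour, \S2 and
\S3.1;

$\kappa$, $\ell=-\log\kappa$: pay schedule and premium ceiling, \S2 and
\S3.1;

$\gamma$, $b=\gamma^1$, $x=\log(\gamma/b)$: valuations and premium, \S2 and
\S3.1;

$\eta(\sigma)$, $t^*$: critical intensity and critical date, \S2;

$R(\lambda)$, $\rho$: least drift producing mixing, and its scale, \S2;

$a=\lambda h$, $w=b/a$, $r=-w'/w$, $f=1-e^{x-\ell}$: \S3.1;

$Q$, $\phi$, $\psi=\phi/a$: future penalty and switching functions, \S3.1;

$E(z)=e^z-1-z$: \S3.2; $\xi$: mixing curve, \S3.3.

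\end{document}
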